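# An Exact Consistency Condition for the Distributed Bayesian Filter under Closed-Loop Motion, for Range-Dependent Binary Sensors and Almost Every Static Target

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The distributed Bayesian filter with local exchange of observation (LEO-DBF) has been proved consistent for finitely many target and robot positions. This paper treats a static target in a bounded continuous field, with robots that follow an arbitrary feedback policy in a bounded region. The topology is fixed and strongly connected, and the prior density is bounded above and away from zero. Each detection probability lies in (0,1) and is a $C^2$ function of squared range with negative derivative. For almost every target, all individual PDFs converge almost surely to a common limit, whose support is identified exactly. The filter is consistent if and only if the sensing positions have an infinite sum of squared distances to every bisector between the target and another point of the field. No rate of divergence is required. A convergence rate of iterated-logarithm order is also proved. Three constructions show that the criterion can fail at an exceptional target, for sensors with different footprint shapes, and for LEO on a switching topology.**

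## I. INTRODUCTION

Distributed filtering allows a team of robots to locate a target without a fusion center. In search and monitoring tasks, the estimate is also used to steer the robots, so the sensing positions depend on earlier observations. This paper determines which trajectories of such a closed loop lead to a correct estimate.

One family of distributed filters exchanges beliefs. For example, Nedić et al. [4] obtained exponential rates for finitely many hypotheses and identically distributed observations. Another family exchanges the observations themselves. The LEO-DBF of [1] belongs to this family, which was developed further in [2] and, for switching topologies, in [3]. The consistency theorems of [1] assume finite sets of target and robot positions, and their proofs implicitly require that the positions visited infinitely often identify the target. Selvaratnam et al. [5, Theorem III.4] allowed any bounded deterministic trajectory. They proved consistency for a target on a finite grid when the accumulated squared differences of detection probabilities grow at least like $n^p$, with $p>1/2$.

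The statistical literature suggests that divergence of these sums is the natural condition. For finitely many candidates it is necessary and sufficient, by the classical criterion for singularity of measures [6, Ch. VII]; see Wu [7] for least squares. With a continuum of candidates and feedback, growth conditions are usually added. For example, Lai and Wei [8] require the smallest eigenvalue of the design matrix to dominate the logarithm of the largest, and they show that least squares can fail otherwise. Growth conditions also appear in the nonlinear results [9], [10], and an iterated-logarithm condition is used for finite design spaces in [11].

The closest predecessors of this work are Sternby [12] and Rootzén and Sternby [13]. For *linear* regression with *Gaussian* noise, they proved that divergence alone is necessary and sufficient under feedback, at almost every parameter. Hu [14] used posterior variances to obtain sufficient conditions in nonlinear sequential designs. The linear argument rests on an explicit Gaussian posterior. Range sensors instead produce ring-shaped and multimodal posteriors, and the location of a false mode can depend on the data.

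For a static target and the smooth range-dependent sensors of Section II, this paper establishes the following properties of LEO-DBF on a fixed strongly connected topology. They hold under every policy, for almost every target.

1. The robots reach consensus, and the limiting PDF is supported on exactly those points for which the sums above stay finite. Divergence is therefore necessary and sufficient for consistency (Theorem 1).
2. When the filter is consistent and the spread $V$ of the sensing positions diverges, the error is $O(\sqrt{\log\log V/V})$, however slowly $V$ grows (Theorem 2).

Theorems 3–5 show that "almost every", the common footprint shape, and the restriction on the topology cannot simply be dropped.

The proof combines the Bayesian embedding of [12] with the lifting $x\mapsto(x,|x|^2)$ used in range localization [15]. The additional step is to integrate the likelihood along chords of the resulting paraboloid. One martingale then controls both directions of the criterion.

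## II. PROBLEM FORMULATION

A team of $N$ robots moves in a compact set $S\subset\mathbb R^d$. A static target is located at $x^*$ in a bounded open set $X\subset\mathbb R^d$. The robots share a prior density $\pi$ on $X$ with $0<\pi_-\le\pi\le\pi_+<\infty$.

### A. Probabilistic Model of Binary Sensor

At position $s$, robot $j$ reports 1 for a target at $x$ with probability
$$p_j(x,s)=g_j\big((x-s)^\top Q_j(x-s)\big),\tag{1}$$
and reports 0 otherwise. The matrix $Q_j$ is symmetric positive definite. The profile $g_j:[0,\infty)\to(0,1)$ is $C^2$ with $g_j'<0$, and is extended to $\mathbb R$ with the same properties. Each observation is generated by comparing (1) with a new independent uniform variable.

The sensors have *similar footprints* if the $Q_j$ are proportional. In that case coordinates and profiles are chosen so that all $Q_j=I$.

*Remark (1):* Gaussian sensors with peak detection probability below one are included, with or without false alarms. The profiles may differ among robots and need not be log-concave.

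### B. Communication Topology and Robot Motion

Observations are made at a prescribed infinite set $\mathcal T$ of pairs $(j,l)$, where $j$ is a robot and $l$ a time step. In [1], $\mathcal T$ contains all pairs. The observation $z_l^j$ is transmitted together with its position $s_l^j$. It reaches robot $i$ at a deterministic step $t_i(j,l)\in[l,\infty]$, with $t_j(j,l)=l$.

A *policy* chooses $s_l^j\in S$ as a measurable function of a random seed $U$ and of the observations that reached robot $j$ before step $l$. The seed is independent of the target and of the sensor noise.

### C. Distributed Bayesian Filter for Multiple Robots

The individual PDF of robot $i$ at step $k$ is
$$\Pi_k^i(dx)\propto\pi(x)\prod_{t_i(j,l)\le k}p_j(x,s_l^j)^{z_l^j}\big(1-p_j(x,s_l^j)\big)^{1-z_l^j}\,dx.\tag{2}$$
The centralized PDF uses all observations with $l\le k$. The filter is *consistent* on a sample path if $\Pi_k^i\to\delta_{x^*}$ weakly. The *ambiguity set* of the path is
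$$\mathcal A=\Big\{x\in X:\sum_{(j,l)\in\mathcal T}\big(p_j(x,s_l^j)-p_j(x^*,s_l^j)\big)^2<\infty\Big\}.\tag{3}$$

Let $\mathbb P$ be the joint law when $x^*$ has density $\pi$. By Fubini's theorem, an event holds $\mathbb P$-almost surely (a.s.) exactly when it has probability one for Lebesgue-almost every fixed target. The exceptional set of targets may depend on the policy.

## III. DISTRIBUTED BAYESIAN FILTER VIA LOCAL EXCHANGE OF OBSERVATION

Under LEO [1], each robot buffers the newest observation it knows from every robot, and sends this buffer to its neighbors at every step. With feedback, a transmitted position can reveal something about the observations used to choose it. This section shows that (2) is nevertheless an exact posterior on a fixed topology.

Call an exchange *complete* if all $t_i(j,l)$ are finite. Call it *causally closed* if
$$t_j(m,l')<l\quad\Longrightarrow\quad t_i(m,l')\le t_i(j,l)\quad\text{for all }i.$$

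**Proposition 1:** LEO on a fixed strongly connected directed graph is complete and causally closed, with delays at most $N-1$.

*Proof:* Let $d_{ji}$ be the graph distance from $j$ to $i$. By induction on $k$, the entry for $j$ in the buffer of $i$ at step $k$ is the last observation that $j$ made by step $k-d_{ji}$. Hence $t_i(j,l)=l+d_{ji}$, as in [1, Proposition 1]. If $l'+d_{mj}<l$, then $l'+d_{mi}\le l'+d_{mj}+d_{ji}<l+d_{ji}$. (End of proof)

*Remark (2):* If robots forward everything they hold, in the spirit of [3], the exchange is causally closed on any prescribed switching topology. It is complete if, from every step onward, the union of the graphs is strongly connected.

A *stream* is a sequence $(j_t,s_t,z_t)_{t\ge1}$ with deterministic labels $j_t$ such that, for $\mathcal F_t=\sigma(U,z_1,\dots,z_t)$, the position $s_t$ is $\mathcal F_{t-1}$-measurable and
$$\mathbb P(z_t=1\mid x^*,\mathcal F_{t-1})=p_{j_t}(x^*,s_t).$$
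Write $\Pi_n$ for the law of $x^*$ given $\mathcal F_n$, where $n\le\infty$.

**Corollary 1:** For a complete, causally closed exchange, the observations of robot $i$ can be listed as a stream. Then $\Pi_k^i=\Pi_n$, where $n$ is the number received by step $k$. Moreover, $\Pi_\infty$ does not depend on $i$.

*Proof:* Order the observations by arrival step, then by time stamp, then by robot. By causal closure, each observation comes after all those used to choose its position. Inductively, the first $t-1$ observations and $s_t$ are functions of $x^*$, $U$ and the first $t-1$ noise variables, so the next noise variable is independent of them. This gives a stream, and Bayes' formula gives (2). By completeness, $\mathcal F_\infty$ is generated by $U$ and all observations. (End of proof)

## IV. PROOF OF CONSISTENCY AND CONSENSUS

**Theorem 1 (consistency and consensus under closed-loop motion):** In the model of Section II, let the footprints be similar and let the exchange be complete and causally closed. For every policy and almost every $x^*$, the following hold with probability one.

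1. All individual PDFs converge weakly to the same probability measure $\Pi_\infty$ on $X$, and
$$X\cap\operatorname{supp}\Pi_\infty=\mathcal A.$$
2. The filter is consistent if and only if
$$\sum_{(j,l)\in\mathcal T}\operatorname{dist}\big(s_l^j,H(x,x^*)\big)^2=\infty\quad\text{for all }x\in X\setminus\{x^*\},\tag{4}$$
where $H(x,x^*)$ is the perpendicular bisector of $x$ and $x^*$.
3. If the delays are bounded, the total variation distance between each individual PDF and the centralized PDF tends to zero.

By Proposition 1, all three parts apply to LEO-DBF on a fixed strongly connected topology. The proofs of the support formula and of part 2 apply to any stream.

*Remark (3):* Since $\Pi_\infty$ is the conditional law of the target given all data, the uncertainty that remains when (4) fails cannot be removed by another estimator.

### A. The lifted likelihood

Fix a stream, and rescale so that $X\cup S$ lies in the ball of radius $1/2$ about the origin. Martingale convergence, applied to a countable dense set of continuous functions, gives $\Pi_n\to\Pi_\infty$ weakly on $\bar X$ a.s. Let $\Sigma$ be the support of $\Pi_\infty$ in $\bar X$. Because $\Pi_\infty$ is a conditional law of $x^*$, a.s. $\Pi_\infty(X)=1$ and $x^*\in\Sigma$.

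For $y=(x,w)\in\mathbb R^{d+1}$, define
$$\psi(x)=(x,|x|^2),\qquad h(y)=w-|x|^2,\qquad a_t=(-2s_t,1),$$
$$\eta_t(y)=a_t\cdot y+|s_t|^2=|x-s_t|^2+h(y),$$
$$f_t(\eta)=g_{j_t}(\eta)^{z_t}(1-g_{j_t}(\eta))^{1-z_t},\qquad \ell_n(y)=\sum_{t\le n}\log f_t(\eta_t(y)).$$
Then $\Pi_n$ has density $\pi e^{\ell_n\circ\psi}/Z_n$, where $Z_n$ is the normalizing constant. For all real $\lambda$,
$$h\big((1-\lambda)\psi(x)+\lambda\psi(b)\big)=\lambda(1-\lambda)|x-b|^2.\tag{5}$$
Also set
$$D_n(x,b)=\sum_{t\le n}\big(a_t\cdot(\psi(x)-\psi(b))\big)^2=4|x-b|^2\sum_{t\le n}\operatorname{dist}(s_t,H(x,b))^2,\tag{6}$$
with $D_n(x,x)=0$. Each $g_j$ is bi-Lipschitz on $[0,1]$, so $\mathcal A=\{x\in X:D_\infty(x,x^*)<\infty\}$.

Let $\Lambda(u)=\log^2(e^2/u)$ for $0<u\le1$. The function $u\Lambda(u)$ is increasing, is at most 4, and has an integrable reciprocal. Hence, for a suitable $c_0>0$,
$$\rho(y)=\frac{c_0}{|h(y)|\,\Lambda(|h(y)|)}$$
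is a probability density on $Y=\{y=(x,w):|x|\le1,\ |h(y)|\le1\}$, and $\rho\ge c_0/4$. On $Y$, every $\eta_t$ takes values in $[-1,4]$.

**Lemma 1:** The sequence $W_n=Z_n^{-1}\int_Ye^{\ell_n(y)}\rho(y)\,dy$ is a.s. bounded.

*Proof:* Given $\mathcal F_{n-1}$, the value $z_n=z$ has probability $Z_n(z)/Z_{n-1}$. The two possible values of $e^{\ell_n(y)}$ sum to $e^{\ell_{n-1}(y)}$. Thus $W_n$ is a nonnegative martingale with $W_0=1$. (End of proof)

The next lemma is a form of the principle that a Bayesian learner learns the outcome law at its limiting actions [16].

**Lemma 2:** Almost surely, $|x-s|=|x^*-s|$ for every $x\in\Sigma$ and every accumulation point $s$ of $(s_t)$. Consequently,
$$\sup_{x\in\Sigma}\big||x-s_t|^2-|x^*-s_t|^2\big|\to0.\tag{7}$$

*Proof:* For a robot $j$ and an open ball $B$ with rational center and radius, let $T(j,B)=\{t:j_t=j,\ s_t\in B\}$. Let $G$ be the set of $x\in\bar X$ for which the running averages of $z_t-p_j(x,s_t)$ tend to zero along every infinite $T(j,B)$.

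The martingale law of large numbers gives $x^*\in G$ a.s. Membership in $G$ is jointly measurable in $x$ and the data, so $\mathbb E\,\Pi_\infty(G)=\mathbb P(x^*\in G)=1$. By equicontinuity $G$ is closed. Hence $\Sigma\subset G$.

If $s$ is an accumulation point, there is a $j$ for which $T(j,B)$ is infinite whenever $s\in B$. Subtract the averages for $x$ and $x^*$, and shrink $B$ to $s$. This gives $p_j(x,s)=p_j(x^*,s)$, and $g_j$ is injective. Finally, the supremum in (7) is a continuous function of $s_t\in S$ that vanishes at all accumulation points. (End of proof)

**Lemma 3:** There are deterministic $\gamma,\delta>0$ and an a.s. finite $\kappa\ge0$ with the following property. Put $O_\delta=\{x\in\bar X:\operatorname{dist}(x,\Sigma)\le\delta\}$. For all $n$ and all $y$ in the convex hull of $\psi(O_\delta)$,
$$-\nabla^2\ell_n(y)\succeq\gamma\sum_{t\le n}a_ta_t^\top-\kappa I.\tag{8}$$

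*Proof:* Put $u_t=-(\log f_t)''$, so that $-\nabla^2\ell_n(y)=\sum_{t\le n}u_t(\eta_t(y))a_ta_t^\top$. Choose $L\ge3\gamma>0$ such that, on $[-1,4]$,
$$|u_t|\le L,\qquad \frac{(g_j')^2}{g_j(1-g_j)}\ge3\gamma.$$
Let $\eta_t^*=|x^*-s_t|^2$ and $\xi_t=u_t(\eta_t^*)-2\gamma$. Write $\mathbb E_t$ for expectation given $x^*$ and $\mathcal F_{t-1}$. The Fisher information identity gives $\mathbb E_t\xi_t\ge\gamma$. Also $|\xi_t|\le2L$ and $|a_t|^2\le2$.

Take $\beta=\gamma/(8L^2)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\mathbb E_te^{-\beta\xi_t|a_t|^2}\le1$. The matrix $a_ta_t^\top$ is predictable and has rank one, so $\mathbb E_t\exp(-\beta\xi_ta_ta_t^\top)\preceq I$.

Now use the matrix supermartingale method of Tropp. By [17, Corollary 3.3], for a fixed symmetric matrix $A$ and a bounded random symmetric matrix $B$,
$$\mathbb E\operatorname{tr}\exp(A+B)\le\operatorname{tr}\exp(A+\log\mathbb Ee^B).$$
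Therefore $\operatorname{tr}\exp(-\beta\sum_{t\le n}\xi_ta_ta_t^\top)$ is a nonnegative supermartingale and is a.s. bounded. It follows that $\sum_{t\le n}\xi_ta_ta_t^\top\succeq-\kappa_0I$ for all $n$, with $0\le\kappa_0<\infty$.

Choose $\delta$ so that each of the finitely many possible functions $u_t$ varies by at most $\gamma$ over subintervals of $[-1,4]$ of length $3\delta$. The map $x\mapsto|x-s_t|^2$ is 2-Lipschitz on $\bar X$. By (7), there is a finite $t_0$ such that $|\eta_t-\eta_t^*|\le3\delta$ on $\psi(O_\delta)$ for $t>t_0$. This bound extends to the convex hull, because $\eta_t$ is affine.

On that hull, $u_t(\eta_t(y))\ge\xi_t+\gamma$ for $t>t_0$, and $u_t(\eta_t(y))\ge\xi_t+\gamma-2L$ for all $t$. Summing gives (8) with $\kappa=\kappa_0+4Lt_0$. (End of proof)

The following inequality is the main step. If the data separate two points of high likelihood, the chord between them carries much more likelihood, and Lemma 1 limits this gain.

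**Lemma 4 (chord inequality):** Let $c_1=3\gamma/32$. Almost surely there is a finite $M$ such that the following holds for every $n$ and every nonempty compact $O\subset O_\delta$. If $b_n$ maximizes $\ell_n\circ\psi$ on $O$, then
$$\int_O\frac{\exp(c_1D_n(x,b_n))}{\Lambda(|x-b_n|^2)}\,\Pi_n(dx)\le M.\tag{9}$$
The integrand is defined as zero at $x=b_n$.

*Proof:* Write $b=b_n$. For $x\in O\setminus\{b\}$, put $y(x,\lambda)=(1-\lambda)\psi(x)+\lambda\psi(b)$ and $\varphi(\lambda)=\ell_n(y(x,\lambda))$.

Since $|\psi(x)-\psi(b)|^2\le2$, (8) gives $\varphi''\le-\gamma D_n(x,b)+2\kappa$ on $[0,1]$. Also $\varphi(1)\ge\varphi(0)$. For $\lambda\in[1/4,1/2]$ it follows that
$$\varphi(\lambda)\ge\varphi(0)+\tfrac12\lambda(1-\lambda)\big(\gamma D_n(x,b)-2\kappa\big)\ge\ell_n(\psi(x))+c_1D_n(x,b)-\kappa/4.$$

On this range of $\lambda$, the map $(x,\lambda)\mapsto y$ takes values in $Y$. It is injective, because a line through $\psi(b)$ meets the paraboloid in at most one other point. Its Jacobian is
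$$(1-\lambda)^d\big(|b|^2-|x|^2-2x\cdot(b-x)\big)=(1-\lambda)^d|x-b|^2.$$
By (5), $0<h(y)\le|x-b|^2$, so $\rho(y)\,|x-b|^2\ge c_0/\Lambda(|x-b|^2)$. Changing variables gives
$$W_nZ_n\ge2^{-d-2}c_0e^{-\kappa/4}\int_O\frac{\exp\big(\ell_n(\psi(x))+c_1D_n(x,b)\big)}{\Lambda(|x-b|^2)}\,dx.$$
This proves (9) with $M=2^{d+2}\pi_+e^{\kappa/4}c_0^{-1}\sup_nW_n$. (End of proof)

### B. Proof of Theorem 1

Fix a sample path on which all the preceding almost sure statements hold. The rest of the argument is deterministic, so the points and hyperplanes below may depend on the entire path.

*Step (1): $X\cap\Sigma\subset\mathcal A$.* Apply Lemma 4 with $O=O_\delta$, and pass to a subsequence along which $b_n\to b$. The set $O_\delta$ is a neighborhood of $\Sigma$ in $\bar X$, so $\Pi_n(O_\delta)\to1$.

For fixed $m$, the function $e^{c_1D_m(x,b)}/\Lambda(|x-b|^2)$ is continuous in $(x,b)\in\bar X^2$. Since $D_m\le D_n$ for $n\ge m$, weak convergence and (9) yield
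$$\int\frac{e^{c_1D_m(x,b)}}{\Lambda(|x-b|^2)}\,\Pi_\infty(dx)\le M.$$
Letting $m\to\infty$ shows that $D_\infty(x,b)<\infty$ for $\Pi_\infty$-almost every $x$.

The set $\mathcal K=\{v\in\mathbb R^{d+1}:\sum_t(a_t\cdot v)^2<\infty\}$ is a linear subspace and is therefore closed. Hence $\psi(x)-\psi(b)\in\mathcal K$ for every $x\in\Sigma$, including $x^*$. Subtracting gives $D_\infty(x,x^*)<\infty$ for all $x\in\Sigma$.

*Step (2): $\mathcal A\subset\Sigma$.* Let $x'\in\mathcal A\setminus\{x^*\}$. Write $H=H(x',x^*)=\{x:\nu\cdot x=\zeta\}$ with $|\nu|=1$, and let $R$ be the reflection in $H$. By (6),
$$C_H=4L\sum_t\operatorname{dist}(s_t,H)^2<\infty.$$
Let $B$ be an open ball about $x^*$, small enough that $B\cup RB\subset X$ and $\bar B\cap H=\emptyset$. For $x\in B$, set
$$\Delta_n(x)=\ell_n(\psi(x))-\ell_n(\psi(Rx)),\qquad y(x,\lambda)=(1+\lambda)\psi(x)-\lambda\psi(Rx).$$
For $\lambda>0$, this prolongs the chord beyond the paraboloid. By (5), $y(x,\lambda)\in Y$ for $\lambda\in[-1,1/2]$.

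On this interval, $\varphi(\lambda)=\ell_n(y(x,\lambda))$ satisfies $|\varphi''|\le LD_n(x,Rx)\le C_H$. Taylor's formula gives $|\varphi'(0)-\Delta_n(x)|\le C_H/2$, and then
$$\varphi(\lambda)\ge\ell_n(\psi(x))+\lambda\Delta_n(x)-C_H,\qquad\lambda\in[1/4,1/2].\tag{10}$$

With $v=(\nu,2\zeta)$, we have $y(x,\lambda)=\psi(x)+2\lambda(\nu\cdot x-\zeta)v$. The line through this point in direction $v$ meets the paraboloid only at $\psi(x)$ and $\psi(Rx)$, and $Rx\notin B$. Thus the map is injective on $B\times[1/4,1/2]$. Its Jacobian has absolute value $4(\nu\cdot x-\zeta)^2$, which is bounded away from zero on $B$.

Change variables in $W_n$, and use (10), $\rho\ge c_0/4$ and Lemma 1. This gives a finite $M'$ such that
$$\Pi_n\big(B\cap\{\Delta_n\ge u\}\big)\le M'e^{-u/4}\qquad\text{for all }n\text{ and all }u\ge0.$$

Since $x^*\in\Sigma$, we have $\liminf\Pi_n(B)\ge\Pi_\infty(B)>0$. Fix $u\ge0$ with $M'e^{-u/4}\le\Pi_\infty(B)/2$. Reflection preserves volume, so
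$$\Pi_n(RB)\ge\frac{\pi_-}{\pi_+}e^{-u}\,\Pi_n\big(B\cap\{\Delta_n<u\}\big).$$
The right side has positive lower limit. Hence $\Pi_\infty(R\bar B)>0$. The ball $R\bar B$ is centered at $x'$ and can be arbitrarily small, so $x'\in\Sigma$.

Steps (1) and (2), with Corollary 1, prove part 1. Part 2 follows because $\Pi_\infty(X)=1$ and, by (6), condition (4) means $\mathcal A=\{x^*\}$.

*Step (3): total variation.* The density of the centralized PDF with respect to $\Pi_k^i$ is proportional to
$$F_k(x)=\prod_t\frac{f_t(|x-s_t|^2)}{f_t(|x^*-s_t|^2)},$$
where the product runs over the observations still in transit to robot $i$. Their number is bounded, and their stream indices tend to infinity. The functions $F_k$ are therefore uniformly Lipschitz and, by (7), tend to 1 uniformly on $\Sigma$. Thus $|F_k-1|\le o(1)+C\operatorname{dist}(\cdot,\Sigma)$, and $\int|F_k-1|\,d\Pi_k^i\to0$. (End of proof)

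### C. Rate of convergence

For $\varepsilon>0$, define the *spread* of the positions received by robot $i$ as
$$V_k^i(\varepsilon)=\min_H\sum_{t_i(j,l)\le k}\operatorname{dist}(s_l^j,H)^2,$$
where $H$ ranges over the hyperplanes within distance $\varepsilon$ of $x^*$. It is at least the smallest eigenvalue of the centered scatter matrix of those positions.

**Theorem 2 (rate under closed-loop motion):** Under the hypotheses of Theorem 1, there is a constant $C$, depending only on the sensors, $X$ and $S$, with the following property. For every policy and almost every $x^*$, with probability one, if (4) holds and $V_k=V_k^i(\varepsilon)\to\infty$, then
$$\Pi_k^i\Big\{x:|x-x^*|>C\sqrt{\log\log V_k/V_k}\Big\}\to0.$$

*Proof:* Fix an open ball $B$ with rational center and radius. Let $v_n$ be the minimum of $\sum_{t\le n}\operatorname{dist}(s_t,H)^2$ over the hyperplanes meeting $\bar B$. This sequence is adapted and nondecreasing. For $m\ge2$, put
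$$\tau_m=\inf\{n:v_n\ge e^m\},\qquad r_m^2=\frac{3\log m}{2c_1e^m}.$$
On $\{\tau_m<\infty\}$, choose $x_m$ from a fixed finite $r_m$-net of $\bar B$ so as to minimize $\Pi_{\tau_m}(E_m)$, where $E_m=\{x\in B:|x-x_m|>2r_m\}$. Define
$$G_m=\{\tau_m<\infty,\ \Pi_{\tau_m}(E_m)\le m^{-3}\}.$$
Both $x_m$ and $G_m$ are $\mathcal F_{\tau_m}$-measurable. Conditioning on $\mathcal F_{\tau_m}$ and using Doob's maximal inequality gives
$$\mathbb P(G_m,\ x^*\in E_m)\le m^{-3},\qquad\mathbb P\Big(G_m,\ \sup_{n\ge\tau_m}\Pi_n(E_m)>1/m\Big)\le m^{-2}.$$
By the Borel–Cantelli lemma, a.s. only finitely many of these events occur. This holds simultaneously for the countably many choices of $B$.

Now take a path on which (4) holds and $V_k\to\infty$. Then $\Sigma=\{x^*\}$. Choose $B\ni x^*$ of diameter at most $\min(\varepsilon,\delta)$. Then $\Pi_n(B)\to1$, and $v_n\ge V_k$ when $n$ observations have arrived by step $k$.

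Apply Lemma 4 with $O=\bar B\cap\bar X$. The bisector of two points of $O$ meets $\bar B$, so $D_n(x,b_n)\ge4v_n|x-b_n|^2$. For large $m$, (9) gives
$$\Pi_{\tau_m}\{x\in B:|x-b_{\tau_m}|>r_m\}\le M\Lambda(r_m^2)\,m^{-6}=O(m^{-4}).$$
Some net point is within $r_m$ of $b_{\tau_m}$, so $G_m$ occurs for all large $m$.

Consequently, for large $m$, we have $|x^*-x_m|\le2r_m$, and for all $n\ge\tau_m$,
$$\Pi_n\{x\in B:|x-x^*|>4r_m\}\le1/m.$$
If $\tau_m\le n<\tau_{m+1}$, then $r_m^2\le\frac{3e}{2c_1}\log\log v_n/v_n$. The function $\log\log v/v$ is eventually decreasing, so $v_n$ may be replaced by $V_k$. (End of proof)

*Remark (4):* The order cannot be improved in general. Take $d+1$ affinely independent static robots that sense at every step, so that $V_k$ is of order $k$. By the law of large numbers, the Hessian of the log-likelihood near $x^*$ eventually lies between $-CkI$ and $-ckI$. By the law of the iterated logarithm, its gradient at $x^*$ has norm at least $c\sqrt{k\log\log k}$ infinitely often. At those steps, the PDF is concentrated on the scale $k^{-1/2}$ about a mode whose distance from $x^*$ is at least $c'\sqrt{\log\log k/k}$.

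## V. THREE SCENARIOS IN WHICH THE CRITERION FAILS

This section takes $d=2$ and $X\subset S$. Each scenario relaxes one restriction of Theorem 1. The policies choose positions at which two hypotheses make the same prediction, as in examples of incomplete learning [16], [18].

The following lemma will show that these policies still satisfy the divergence condition. It is a variant of the van Trees argument [19] and does not require similar footprints.

**Lemma 5:** Consider any stream in which $x^*$ has a density on $X$, and any $\mathcal F_t$-measurable lines $T_t$. For all $\varepsilon>0$,
$$\limsup_{n\to\infty}\mathbb P\Big(\sum_{t\le n}\operatorname{dist}(x^*,T_t)^2\le\varepsilon^2\log n\Big)\le C_*\varepsilon,$$
where $C_*$ depends only on the sensors, $X$ and $S$.

*Proof:* Keep the rules that choose $s_t$ and $T_t$ fixed. Changing the density of $x^*$ changes each probability by at most the $L^1$ distance between the densities. It therefore suffices to treat a smooth density $\chi$ with compact support in $X$.

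Every one-dimensional marginal of the posterior density $\chi_t$ is bounded by $\int|\nabla\chi_t|$. The gradient of the log-likelihood at $x^*$ is a martingale with increments bounded by a constant $C$. Differentiating Bayes' formula and averaging over the data therefore gives
$$\mathbb E\int|\nabla\chi_t|\le\int|\nabla\chi|+C\sqrt t.$$
Thus the events $G_t=\{\operatorname{dist}(x^*,T_t)\le2\varepsilon/\sqrt t\}$ satisfy $\limsup\mathbb P(G_t)\le4C\varepsilon$.

The event in the lemma implies $\sum_{t\le n}\mathbf 1_{G_t}/t\ge\frac34\log n$. Markov's inequality proves the claim with $C_*=16C/3$. (End of proof)

All three scenarios use the same geometry. Choose coordinates and units so that $Q_1=I$ and $X$ contains the disc of radius 2 about the origin. Let $e_1=(1,0)$. For $y\in\{1,0,-1\}$ and a small $\omega\in(0,1/4]$, define the segments
$$\Gamma_y=\{(\xi,y):|\xi|\le\omega\}.$$
Robot 1 uses $\Gamma_{\pm1}$, and robot 2, when it senses, uses $\Gamma_0$. Let $B_\pm$ be open discs of radius $r\le1/4$ about $\pm e_1$.

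At the right end of each segment, a target at $e_1$ is strictly more likely to be detected than one at $-e_1$. At the left end the order is reversed. For small $r$, these inequalities hold throughout $B_\pm$. Hence, for any probability measures $\mu_\pm$ on $B_\pm$, each segment contains a point $s$ with
$$\int p_j(x,s)\,\mu_+(dx)=\int p_j(x,s)\,\mu_-(dx).\tag{11}$$
The leftmost such point is said to *balance* $\mu_+$ and $\mu_-$.

Each disc lies on one side of every line that meets both $\Gamma_1$ and $\Gamma_{-1}$. Lemma 2 therefore gives the following fact.

**(F)** If a stream of robot 1 visits both $\Gamma_1$ and $\Gamma_{-1}$ infinitely often, and the prior is $\pi(\cdot\mid B_+)$ or $\pi(\cdot\mid B_-)$, then the posterior converges a.s. to the point mass at the target.

### A. An Exceptional Target

**Theorem 3 (failure at a prescribed target):** For every $x^\circ\in X$ there is a single-robot policy with the following property. When $x^*=x^\circ$, with probability one (4) holds and the PDF converges to a point mass different from $\delta_{x^\circ}$.

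*Proof:* Choose the coordinates so that $x^\circ=e_1$. The robot alternates between $\Gamma_1$ and $\Gamma_{-1}$, and balances $\delta_{x^\circ}$ and $\Pi_{t-1}(\cdot\mid B_-)$. By (11), the sequence $(z_t)$ has the same law for the target $x^\circ$ as for a random target $\theta\sim\pi(\cdot\mid B_-)$. Work first in the second model. By (F), $\Pi_t(\cdot\mid B_-)\to\delta_\theta$.

Let $E$ be the event that $\sum_t\operatorname{dist}(s_t,H)^2<\infty$ for some line $H$. On $E$, this line crosses both segments, and the positions on each segment converge to the crossing point with square-summable errors. Passing to the limit in (11) shows that both crossing points are equidistant from $x^\circ$ and $\theta$. Thus $H=H(x^\circ,\theta)$.

Let $R_t$ be the reflection in the line through $s_{t-1}$ and $s_t$. On $E$ we obtain
$$\sum_t|R_tx^\circ-\theta|^2<\infty.\tag{12}$$
Apply Lemma 5 to the vertical lines through $R_tx^\circ$. It gives $\mathbb P(E)\le C_*\varepsilon$ for every $\varepsilon$, so $\mathbb P(E)=0$.

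Theorem 1 now shows that $\Pi_t$ converges to a point mass in $B_-$. This conclusion and the event $E$ depend only on $(z_t)$. They have the same probabilities when the target is $x^\circ$. (End of proof)

### B. Dissimilar Footprints

Define the least normalized information available by step $k$ as
$$J_k=\inf_{x\in X\setminus\{x^*\}}\frac1{|x-x^*|^2}\sum_{(j,l)\in\mathcal T,\ l\le k}\big(p_j(x,s_l^j)-p_j(x^*,s_l^j)\big)^2.$$

**Theorem 4 (necessity of similar footprints):** Suppose $Q_1$ and $Q_2$ are not proportional, and LEO runs on a fixed strongly connected graph. There are a sensing schedule, a policy and two discs $B_\pm\subset X$ such that:

1. For almost every target, $\limsup_kJ_k/\log k>0$ with probability one. In particular, $\mathcal A=\{x^*\}$.
2. The filter is inconsistent on every path with $x^*\in B_+\cup B_-$, and no estimator is consistent for almost every such target.

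*Proof:* Write $Q=Q_2$, and choose the axes so that $e_1$ is not an eigenvector of $Q$. Make one observation every $N$ steps, so that each reaches all robots before the next is planned. Cycle through $\Gamma_1,\Gamma_{-1},\Gamma_0$, always balancing $\Pi_{t-1}(\cdot\mid B_+)$ and $\Pi_{t-1}(\cdot\mid B_-)$.

By (11), the ratio $\Pi_t(B_+)/\Pi_t(B_-)$ never changes. The observations also have the same law under $\pi(\cdot\mid B_+)$ and $\pi(\cdot\mid B_-)$. This proves part 2.

For part 1, let $s^+,s^-,s^0$ be the latest positions on the three segments at index $t\ge3$. Let $\nu_t$ be the unit normal to $s^+-s^-$ with positive first coordinate. Define
$$w(\nu)=Q\nu-(\nu\cdot Q\nu)\nu,\qquad\Phi_t(\nu,y)=w(\nu)\cdot y-Q\nu\cdot s^0+(\nu\cdot Q\nu)(\nu\cdot s^+).$$
Since $w(e_1)\ne0$, the norm $|w(\nu_t)|$ is bounded away from zero when $\omega$ is small. Let $T_t$ be the line $\{y:\Phi_t(\nu_t,y)=0\}$.

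For $x\ne x^*$, put $\nu=(x-x^*)/|x-x^*|$, $\mu=(x+x^*)/2$, and
$$q_t=|\nu\cdot(s^+-\mu)|+|\nu\cdot(s^--\mu)|+|Q\nu\cdot(s^0-\mu)|.$$
Because $w(\nu)\perp\nu$, we have $\Phi_t(\nu,x^*)=\Phi_t(\nu,\mu)$, and hence $|\Phi_t(\pm\nu,x^*)|\le Cq_t$. Also $|\nu\cdot(s^+-s^-)|\le q_t$ and $|s^+-s^-|\ge2$, so one of $\pm\nu$ is within $q_t$ of $\nu_t$. As $\Phi_t$ is uniformly Lipschitz in $\nu$ on the unit circle,
$$\operatorname{dist}(x^*,T_t)\le C'q_t,$$
with $C'$ independent of $x$.

By (1), $|p_j(x,s)-p_j(x^*,s)|\ge c\,|x-x^*|\,|Q_j\nu\cdot(s-\mu)|$. Sum the squares and take the infimum over $x$. If $n$ observations are made by step $k$, this gives
$$\sum_{3\le t\le n}\operatorname{dist}(x^*,T_t)^2\le C''J_k.$$
Since $n\sim k/N$, Lemma 5 shows that $J_k/\log k\to0$ has probability zero. (End of proof)

*Remark (5):* Theorems 1 and 4 give a dichotomy for planar sensors of the form (1), when $X\subset S$. The condition $\mathcal A=\{x^*\}$ ensures consistency at almost every target, for all schedules and policies, if and only if the footprints are similar.

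### C. Switching Topology

Remark (5) of [1] suggests that consensus survives switching when a fixed fraction of the observations is delivered. Under feedback this can fail, even when the delivered observations satisfy (4).

**Theorem 5 (loss of consensus under periodic switching):** For every $\alpha>0$ there are a period $K$, a disc $B_+\subset X$ and a policy with the following property. Robot 1 senses at every step, robot 2 only listens, and LEO runs over a link that is present once every $K$ steps. Conditionally on $x^*\in B_+$, with probability at least $1-\alpha$:

1. The positions received by robot 2 have an infinite sum of squared distances to every line.
2. $\Pi_k^1\to\delta_{x^*}$, while $\Pi_k^2$ converges to a different point mass.

*Proof:* Let $K\ge3$ be odd. LEO keeps only the newest observation, so the link can be timed to deliver exactly those made at steps $K,2K,\dots$. Call these *visible* and the others *hidden*.

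At hidden steps, robot 1 alternates between $(0,1)$ and $(0,-1)$. At visible steps, it alternates between $\Gamma_1$ and $\Gamma_{-1}$ and balances two measures. The measure $\mu_+$ is the prior $\pi(\cdot\mid B_+)$ updated by all earlier observations. The measure $\mu_-$ is the prior $\pi(\cdot\mid B_-)$ updated by the earlier visible observations only.

Compare two models. In the actual model, $x^*\sim\pi(\cdot\mid B_+)$. In the auxiliary model, the visible observations come from a target $\theta\sim\pi(\cdot\mid B_-)$, and each hidden bit is simulated from the seed with success probability $\int p_1(x,s)\,\mu_+(dx)$.

In the auxiliary model, the visible observations form a stream with posterior $\mu_-$. By (11), each bit has the same conditional law given the earlier bits in both models. The two models therefore give the same law to the whole bit sequence. By (F), $\mu_+\to\delta_{x^*}$ in the first model and $\mu_-\to\delta_\theta$ in the second. We may thus regard both $x^*$ and $\theta$ as functions of the bit sequence.

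Index the visible observations by $t$, and define $E$ and $R_t$ from their positions as in Theorem 3. The argument for (12) gives $\sum_t|R_tx^*-\theta|^2<\infty$ on $E$.

The map $x\mapsto\big(p_1(x,(0,1)),p_1(x,(0,-1))\big)$ is bi-Lipschitz on $\bar B_+$. Let $\hat x_t\in\bar B_+$ be a point whose image is nearest to the two empirical frequencies of the hidden bits before step $tK$. The actual model gives $\mathbb E|\hat x_t-x^*|^2\le C/(Kt)$, with $C$ independent of $K$. Moreover,
$$|R_t\hat x_t-\theta|^2\le2|\hat x_t-x^*|^2+2|R_tx^*-\theta|^2.$$
On $E$, for all large $n$, at least one of the following therefore holds:
$$\sum_{t\le n}|\hat x_t-x^*|^2>K^{-1/2}\log n,\qquad\sum_{t\le n}|R_t\hat x_t-\theta|^2\le3K^{-1/2}\log n.$$
Bound the first event by Markov's inequality. Bound the second by Lemma 5 in the auxiliary model, where $R_t\hat x_t$ is $\mathcal F_t$-measurable. This gives
$$\mathbb P(E)\le CK^{-1/2}+\sqrt3\,C_*K^{-1/4}\le\alpha$$
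for large $K$.

Outside $E$, part 1 holds. Theorem 1, applied to the full stream in the actual model, then gives $\Pi_k^1\to\delta_{x^*}$. Applied to the visible stream in the auxiliary model, it gives $\Pi_k^2\to\delta_\theta$, with $\theta\in B_-$. Both statements concern only the bit sequence, so both hold in the actual model. (End of proof)

## VI. CONCLUSION

This paper extended the consistency analysis of LEO-DBF from finite sets of positions to a continuous field with arbitrary bounded closed-loop motion. For smooth binary sensors with similar footprints, and for almost every static target, the common limit of the individual PDFs is supported exactly on the ambiguity set. This yields a necessary and sufficient geometric condition for consistency, together with an iterated-logarithm rate when the spread diverges. The condition can fail to ensure consistency at exceptional targets and for dissimilar footprints. On switching topologies it remains valid when all observations are forwarded and eventually delivered, but it can fail when LEO discards observations that were used for planning. Randomly moving targets and links that depend on the observations are not covered.
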